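\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{The exact range of the Bessel law for spectra of winner-take-all networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\it The charge-flow graph of the winner-take-all dynamics is a random multigraph on $n$
ranked vertices, traced by $\lfloor\alpha n\rfloor$ units of charge. Schreiber (2008) showed
that, once the $\epsilon_n n$ leading vertices are deleted, its eigenvalues multiplied by
$\epsilon_n$ converge to $8\alpha/\zeta_k^2$, where $\zeta_k$ are the positive zeros of the
Bessel function $J_1$. He assumed that $n\epsilon_n\to\infty$ and
$\epsilon_n=O(n^{-1/2-\delta})$ for some $\delta>0$. We prove that this Bessel law holds if
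and only if $n\epsilon_n\to\infty$ and $\epsilon_n=o(\sqrt{\log\log n/\log n})$. For cut-offs
with $\epsilon_n\to0$ and $n\epsilon_n\to\infty$ we also find a necessary and sufficient
condition for the $k_n$ largest eigenvalues to obey the law with vanishing relative error.
It forces $k_n=o(n^{1/5})$. Finally, if $o(k)$ vertices are deleted, in particular for the
whole graph, the $k$-th eigenvalue is asymptotic in probability to an explicit multiple of
$n/k^3$ when $1\ll k\ll n^{1/5}$, and to $\sqrt{\alpha n/k}$ when $n^{1/5}\ll k\ll n$.}

\paragraph{Keywords:} charge-flow graphs, winner-take-all dynamics, sparse random matrices
with dependent entries, Bessel zeros.

\paragraph{MSC:} 60B20; 05C80; 60K35

\section{Introduction and motivations}

Piekniewski \& Schreiber (2008) proposed a recurrent neural network of spin glass type to
account for the scale-free structure reported in functional brain networks. They argued that
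at low temperature it is well approximated by a {\it winner-take-all} (WTA) dynamics, in which
charge only moves towards better ranked neurons. The record of these moves is the
{\it charge-flow}, or {\it spike-flow}, graph. Schreiber (2008) studied its spectrum by the
method of moments. His main theorem says that, after a fraction $\epsilon_n$ of leading
vertices is removed, the rescaled spectrum has a deterministic limit given by the zeros of
$J_1$. The theorem requires $\epsilon_n$ to be polynomially smaller than $n^{-1/2}$, and an
informal variance count in that paper suggests that no deterministic limit should be expected
for substantially larger cut-offs. It also concerns only a bounded number of eigenvalues at a
time. Related spectra were examined numerically by Piekniewski (2009) and Piersa \& Schreiber
(2012), but we know of no rigorous extension of the theorem.

We determine exactly when the Bessel law holds, both in terms of the cut-off and in terms of
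the number of eigenvalues. The barrier at $n^{-1/2}$ is not real: the threshold lies at
$\sqrt{\log\log n/\log n}$. On the other hand, the $k^{-2}$ decay of the Bessel eigenvalues
describes only the top of the spectrum. For indices $k$ much larger than the number of deleted
vertices we obtain a $k^{-3}$ law when $1\ll k\ll n^{1/5}$ and a $k^{-1/2}$ law when
$n^{1/5}\ll k\ll n$, both with explicit constants.

The closest general results concern graphs with independent edges. For these, Krivelevich \&
Sudakov (2003) and Benaych-Georges, Bordenave \& Knowles (2019) describe the competition
between the eigenvalues of the mean matrix and the square roots of the largest degrees. In the
latter paper the threshold $\sqrt{\log n/\log\log n}$ for the mean degree appears for mean
matrices of bounded rank. These results do not apply to the charge-flow graph. Its edges come
in paths, which doubles the largest degree in the sparse regime, and its mean matrix has
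unbounded rank. We do borrow from these papers the idea of splitting off stars around vertices
of high degree. Our norm bound adapts the argument of Kahn and Szemer\'edi, see Friedman, Kahn
\& Szemer\'edi (1989), together with the removal of high degree vertices due to Feige \& Ofek
(2005). Versions of that argument for other dependent models are in Cook, Goldstein \& Johnson
(2018) and Sanders \& Senen-Cerda (2023).

\section{The model and main results}

Fix $\alpha>0$ and place $m=\lfloor\alpha n\rfloor$ units of charge independently and
uniformly on $[n]=\{1,\dots,n\}$. As in Schreiber (2008), the following step is repeated until
no charge is left.
\begin{description}
\item[(WTA)] Draw $i,j\in[n]$ independently and uniformly. If $i$ holds some charge, one of its
units moves to $j$ when $j<i$, and leaks out of the system when $j=i$. In all other cases
nothing happens.
\end{description}
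For $j\le i$ let $A_{ij}=A_{ji}$ be the number of transfers from $i$ to $j$, a leak at $i$ being
a transfer from $i$ to $i$. Given $\epsilon_n\in[0,1)$, put $L=\lfloor\epsilon_n n\rfloor$ and
let $A^L$ be the matrix $A$ with its first $L$ rows and columns replaced by zeros. Its
eigenvalues are denoted by $\lambda_1\ge\dots\ge\lambda_n$.

Let $\zeta_1<\zeta_2<\dots$ be the positive zeros of $J_1$, so that $\zeta_k\sim\pi k$. By
Lemma 1 in Schreiber (2008), the integral operator on $L_2([1,\infty))$ with kernel
$(s\vee t)^{-2}$ has the simple eigenvalues
$$\theta_k:=8/\zeta_k^2,\qquad k\ge1,$$
and no others. Put
$$\kappa_n:=\sum_{k=1}^n\delta_{\epsilon_n\lambda_k},\qquad
\kappa_\infty:=\sum_{k\ge1}\delta_{\alpha\theta_k},\qquad
\Delta=\Delta_n:=\frac{2\log n}{\log(e+\epsilon_n\log n)}.$$
Weak convergence {\it away from zero} means convergence of the integrals of all bounded
continuous functions vanishing near $0$. Theorem 2 in Schreiber (2008) states that
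$\kappa_n\to\kappa_\infty$ in this sense, almost surely, if $n\epsilon_n\to\infty$ and
$n^{1+\delta}\epsilon_n^2\to0$ for some $\delta>0$. Our first result gives the optimal condition.

\begin{theorem}\label{T1}
For any sequence $\epsilon_n\in(0,1)$ the following are equivalent.
\begin{itemize}
\item[(i)] $n\epsilon_n\to\infty$ and $\epsilon_n^2\log n/\log\log n\to0$.
\item[(ii)] However the systems for different $n$ are coupled, almost surely
$\kappa_n\to\kappa_\infty$ weakly away from zero.
\item[(iii)] $\kappa_n\to\kappa_\infty$ weakly away from zero, in probability.
\end{itemize}
Under (i) there is $C=C(\alpha)$ such that, with probability $1-O(n^{-2})$,
\begin{equation}\label{RATE}
\max_{k\le n}|\epsilon_n\lambda_k-\alpha\theta_k|\le
C\Big(\frac1{n\epsilon_n}+\sqrt{\epsilon_n}+\epsilon_n\sqrt{\Delta_n}\Big).
\end{equation}
\end{theorem}

The next result describes the leading eigenvalues beyond the threshold, and says how many
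eigenvalues follow the Bessel law.

\begin{theorem}\label{T2}
Let $\epsilon_n\to0$, $n\epsilon_n\to\infty$ and $k_n\in[n]$.
\begin{itemize}
\item[(a)] If
\begin{equation}\label{KN}
k_n=o\big(\min(n\epsilon_n,\ \epsilon_n^{-1/4})\big),
\end{equation}
then $\lambda_k=(1+o_\PP(1))\max\big(\alpha\theta_k/\epsilon_n,\ \sqrt{\Delta_n}\big)$ uniformly
in $k\le k_n$.
\item[(b)] The relation
\begin{equation}\label{BES}
\max_{k\le k_n}\Big|\frac{\epsilon_n\lambda_k}{\alpha\theta_k}-1\Big|\to0
\quad\mbox{in probability}
\end{equation}
holds if and only if (\ref{KN}) holds and
$\limsup_n\epsilon_n\sqrt{\Delta_n}/(\alpha\theta_{k_n})\le1$.
\end{itemize}
\end{theorem}

The minimum in (\ref{KN}) is at most $n^{1/5}$, with equality for $\epsilon_n=n^{-4/5}$. To
describe eigenvalues further down, put for $s\ge0$ and $\tau>0$
$$\Phi(s,\tau):=\frac2\pi\int_s^\infty\arcsin\min\big(1,(2\tau t^3)^{-1/2}\big)\,dt.$$
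This function is continuous, and it decreases strictly from $\infty$ to $0$ in $\tau$. Hence
$\Phi(s,\tau(s))=1$ defines a continuous function $\tau(s)$. Integrating over level sets gives
$\Phi(0,\tau)=\frac2\pi(2\tau)^{-1/3}\int_0^{\pi/2}(\sin\xi)^{-2/3}d\xi$, and so
$$\tau(0)=\frac12\Big(\frac{\Gamma(1/6)}{\sqrt\pi\,\Gamma(2/3)}\Big)^3\approx6.24.$$

\begin{theorem}\label{T3}
Let $k=k_n\to\infty$ and $L/k\to s\in[0,\infty)$. The untruncated case $L=0$ is allowed.
\begin{itemize}
\item[(a)] If $k=o(n^{1/5})$, then $\lambda_k=(1+o_\PP(1))\,\tau(s)\,\alpha n/k^3$.
\item[(b)] If $s=0$, $k/n^{1/5}\to\infty$ and $k=o(n)$, then both $\lambda_k$ and
$-\lambda_{n+1-k}$ are equal to $(1+o_\PP(1))\sqrt{\alpha n/k}$.
\end{itemize}
\end{theorem}

In case (b) vertex $k$ has mean degree asymptotic to $2\alpha n/k$, so $\lambda_k$ is smaller
than the square root of this degree by a factor $\sqrt2$. We do not determine the asymptotic
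value of $\lambda_k$ when $\epsilon_n^{-1/4}\lesssim k\lesssim n\epsilon_n$, when
$k\asymp n^{1/5}$, or when $k\asymp n$.

One correction to the earlier work should be recorded. Schreiber (2008) uses the formula
$\E A_{ij}=m(i\vee j)^{-2}$. The exact formula, (\ref{MEAN}) below, is slightly different
because a unit may leak before reaching a given vertex. This does not affect the Bessel limit.
It does affect Theorem 1 of that paper, on the untruncated graph: by (\ref{MU}) and
(\ref{CRUDE}) below, the limit operator there has entries $1/((i\vee j)((i\vee j)+1))$ instead of
$(i\vee j)^{-2}$.

\section{Proofs}

Throughout, $n$ is large, and $C,c$ are positive constants independent of $n$. We write
$\lambda_k(X)$ for the $k$-th largest eigenvalue of $X$ and ${\cal N}(X;x)$ for the number of
its eigenvalues exceeding $x$. Put
$$\bar A^L:=\E A^L,\qquad W^L:=A^L-\bar A^L,\qquad \mu_k:=\lambda_k(\bar A^L),$$
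and omit the superscript of $\bar A$ and $W$ when it is clear. The degree $\deg v$ is the $v$-th
row sum of $A^L$. When $L\to\infty$ we put $d:=n/L$. Since then $\epsilon_nd=1+O(1/L)$, we may
and do assume that $\epsilon_n=1/d$.

\subsection{Proof of Theorem \ref{T1}}

We start with the law of the graph. The successive destinations $\xi_{i,1},\xi_{i,2},\dots$ of
the units leaving $i$ can be drawn in advance, independently and uniformly from $[i]$. If
$\nu_i$ is the number of units that ever visit $i$, then
\begin{equation}\label{LIST}
A_{ij}=\#\{p\le\nu_i:\ \xi_{i,p}=j\},\qquad j\le i,
\end{equation}
and $\nu_i$ is determined by the initial positions and the lists of the vertices larger than
$i$. Thus the order of the moves is irrelevant, and we may move the units one after another.
Their trajectories are then independent. Note that $\deg i\le2\nu_i$.

The set $V$ of vertices visited by one unit equals a given nonempty set $I$ with probability
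$n^{-1}\prod_{i\in I}i^{-1}$. Let $V'$ contain each $i\in[n]$ independently with probability
$1/(i+1)$. Then $\PP(V'=I)=(n+1)^{-1}\prod_{i\in I}i^{-1}$, so {\it $V$ has the law of $V'$
conditioned to be nonempty}. This is a version of the classical independence of record
indicators. For $I\neq\emptyset$ it gives
\begin{equation}\label{VISIT}
\PP(I\subset V)=\frac{n+1}n\prod_{i\in I}\frac1{i+1}\le\prod_{i\in I}\frac1i,
\end{equation}
and therefore
\begin{equation}\label{MEAN}
\E A_{ij}=m\,\frac{n+1}{n}\,H_{ij}\le\frac m{(i\vee j)^2},\qquad
H_{ij}:=\frac1{(i\vee j)((i\vee j)+1)}.
\end{equation}
Let $H^L$ be the operator $(H_{ij})_{i,j>L}$ on $l_2$, with eigenvalues
$h_1^L\ge h_2^L\ge\dots$. Its entries with $i\vee j>n$ have Hilbert--Schmidt norm at most $1/n$.
Hence, uniformly in $k$ and $L$,
\begin{equation}\label{MU}
\mu_k=\alpha nh_k^L+O(1),\qquad \mu_k\le Cnh_k^L.
\end{equation}
Also $\E\|W\|_\HS^2\le\sum_{i,j}\E A_{ij}\le Cn\log n$, and replacing one trajectory changes
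$\|W\|$ by at most $4$. By the bounded differences inequality, for every $L$,
\begin{equation}\label{CRUDE}
\|W\|\le C\sqrt{n\log n}\quad\mbox{with probability }1-O(n^{-2}).
\end{equation}

The proof rests on three lemmas. The first deals with the mean.

\begin{lemma}\label{LMEAN}
For all $k\ge1$ we have $|\sqrt{Lh_k^L}-\sqrt{\theta_k}|\le C/L$ if $L\ge1$, and
$h_k^L\le Ck^{-2}(L+k)^{-1}$ if $L\ge0$.
\end{lemma}

The second controls the noise outside a small exceptional set. For
$1\le r\le\lceil\log_2d\rceil$ let $T^r$ have the entries $A_{ij}$ for
$2^{r-1}L<i\le2^rL\wedge n$ and $L<j\le i$, and zeros elsewhere.

\begin{lemma}\label{LNOISE}
Let $L\ge n^{1/10}$ and $d\to\infty$. On an event ${\cal G}$ of probability $1-O(n^{-2})$ there is
a set $B\subset(L,n]$ with the following properties. The set $U$ formed by $B$ and its
neighbours in $A^L$ satisfies $|U|\le ne^{-2\sqrt d}$. Vertices outside $B$ have degree at most
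$Cd$. If $P$ is the coordinate projection onto the complement of $B$, then
$$\|P(T^r-\E T^r)P\|\le C2^{-r/4}\sqrt d\ \mbox{ for all } r,\qquad \|PWP\|\le C\sqrt d.$$
\end{lemma}

The third concerns the matrix $S:=A^L-PA^LP$ of the edges touching $B$.

\begin{lemma}\label{LHUB}
Under the assumptions of Lemma \ref{LNOISE}, $\|S\|\le C\sqrt{d+\Delta}$ with probability
$1-O(n^{-2})$. If moreover $d=o(\log n)$, then $\lambda_k(S)$ and $\lambda_k(-S)$ equal
$(1+o_\PP(1))\sqrt\Delta$ uniformly in $k\le\log n$.
\end{lemma}

\paragraph{Proof of Lemma \ref{LMEAN}}
With $b_p:=2/(p(p+1)(p+2))$ we have $H_{ij}=\sum_{p\ge i\vee j}b_p$, so that
\begin{equation}\label{FORM}
\langle x,H^Lx\rangle=\sum_{p>L}b_pz_p^2,\qquad z_p:=\sum_{L<i\le p}x_i.
\end{equation}
For $L\ge1$ define $J,J':L_2([L,\infty))\to L_2([L,\infty),2t^{-3}dt)$ by $Jf(t)=\int_L^tf$ and
$J'f(t)=Jf(\lceil t\rceil)$. The kernel of $J^*J$ is $(s\vee t)^{-2}$, so by scaling $J$ has the
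singular values $\sqrt{\theta_k/L}$. The Cauchy--Schwarz inequality on each interval $(p-1,p]$
gives $\|J-J'\|^2\le2L^{-3}$. Further, $\|J'f\|^2$ is the form (\ref{FORM}) at
$x_i=\int_{i-1}^if$, with $b_p$ replaced by $\int_{p-1}^p2t^{-3}dt\in[b_p,(1+C/L)b_p]$. The map
$f\mapsto x$ is the orthogonal projection onto step functions. Hence the $k$-th squared singular
value of $J'$ lies in $[h_k^L,(1+C/L)h_k^L]$, and the first claim follows.

If $f$ is the step function with values $x_i$, then
$\int_{p-1}^p(Jf)^2=(z_{p-1}^2+z_{p-1}z_p+z_p^2)/3\ge z_p^2/4$. Thus
$\|Jf\|^2\ge\langle x,H^Lx\rangle/4$ and $h_k^L\le4\theta_k/L$. By interlacing,
$h_k^L\le h_{k-p}^{L+p}$ for $p=\lfloor k/2\rfloor$. Together with $h_1^0\le\tr H^0=1$ this gives
the second claim. $\Box$

\paragraph{Proof of Lemma \ref{LNOISE}}
We use two elementary facts. Let $Z$ count the transfers of one unit along a given set of
pairs. Suppose that, from any position, the expected number of such transfers still to come is
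at most $\beta$. The Markov property gives $\E\binom Zp\le\beta^{p-1}\E Z$ for $p\ge1$, as in
Khas'minskii's lemma. Hence
\begin{equation}\label{KH}
\E(1+q)^Z\le1+2q\,\E Z\qquad\mbox{for }0\le q\le1/(2\beta).
\end{equation}
Next, put $\phi_N(I):=|I|\log(eN/|I|)$ for $I\subset[N]$. This increases with $|I|$, and
$\binom N{|I|}\le e^{\phi_N(I)}$. So for $C\ge2$
\begin{equation}\label{UNION}
\sum_{\emptyset\ne I\subset[N]}e^{-C\phi_N(I)}\le N^{2-C}.
\end{equation}

Fix $r$, put $N=2^rL\in[n^{1/10},2n]$ and $\phi=\phi_N$, and regard $T=T^r$ as an $N\times N$
matrix. By (\ref{MEAN}), $\E T_{ij}\le4m/N^2$. Write $T(I,J)=\sum_{i\in I,j\in J}T_{ij}$.

{\it Step 1: exponential moments.} Let $Y$ be the contribution of one unit to $T$, let $\omega$
be the number of its visits to $(N/2,N]$, and let $Z=\sum Q_{ij}Y_{ij}$ for a real matrix $Q$.
Then $Z^2\le\omega\sum Q_{ij}^2Y_{ij}$. Given $Y_{ij}=1$, the variable $\omega$ is at most $2$
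plus a sum of independent Bernoulli variables of total mean at most $1$. Consequently
\begin{equation}\label{VAR}
\E[Z^2e^\omega]\le CN^{-2}\|Q\|_\HS^2.
\end{equation}
If all $|Q_{ij}|\le1$, then $e^Z\le1+Z+Z^2e^\omega$, and the independence of the units gives
\begin{equation}\label{LIGHT}
\E\exp\Big(\sum Q_{ij}(T_{ij}-\E T_{ij})\Big)\le\exp\big(CmN^{-2}\|Q\|_\HS^2\big).
\end{equation}
From any position, a unit makes on average at most two further transfers with source in
$(N/2,N]$. So (\ref{KH}) applies to $Y(I,J)$ with $\beta=4|J|/N$, and
\begin{equation}\label{MGF}
\E(1+q)^{T(I,J)}\le\exp\big(8qm|I||J|/N^2\big)\qquad\mbox{if }q|J|\le N/8.
\end{equation}

{\it Step 2: the exceptional set.} Use (\ref{MGF}) with $q=1/8$ and one of the sets equal to
$[N]$. By Markov's inequality and (\ref{UNION}), with probability $1-O(n^{-3})$,
\begin{equation}\label{DEG}
T(I,[N])+T([N],I)\le C_1\big(m|I|/N+\phi(I)\big)\quad\mbox{for all }I\neq\emptyset,
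\end{equation}
where $C_1$ is an absolute constant. Put $D=D_r:=C_0d2^{-r/2}$. As $2^r\le2d$, we can choose
$C_0=C_0(\alpha)$ so that $D\ge(8+2C_1)m/N$ and $D\ge8C_1\sqrt d$. Let $B_r$ be the set of vertices
whose row and column sums in $T$ add up to more than $D$. If it is nonempty, (\ref{DEG}) gives
$\log(eN/|B_r|)\ge4\sqrt d$. Thus $B:=\bigcup_rB_r$ has at most $ne^{-3\sqrt d}$ elements, and
vertices outside $B$ have degree at most $\sum_rD_r\le Cd$.

By (\ref{VISIT}), $\E e^{|V\cap I|}\le e^{2|I|/L}$ for $I\subset(L,n]$. So by (\ref{UNION}), with
probability $1-O(n^{-2})$, all such nonempty $I$ satisfy
$\sum_{i\in I}\nu_i\le C(d|I|+\phi_n(I))$. Taking $I=B$ we get
$|U|\le Cdne^{-3\sqrt d}\le ne^{-2\sqrt d}$.

{\it Step 3: light pairs.} Let ${\cal X}$ be the set of points of
$(4\sqrt N)^{-1}\mathbb Z^N$ in the unit ball. By a volume bound, $|{\cal X}|\le C^N$. Rounding
towards zero moves a unit vector by at most $1/4$ and does not enlarge its support. Therefore
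$\|P(T-\E T)P\|$ is at most twice the maximum of $|\langle x,(T-\E T)y\rangle|$ over
$x,y\in{\cal X}$ vanishing on $B$. We show that this maximum is at most $C\sqrt D$.

Call $(i,j)$ {\it light} if $|x_iy_j|\le\sqrt D/N$, and {\it heavy} otherwise. Apply (\ref{LIGHT})
with $Q_{ij}=\pm x_iy_jN/\sqrt D$ on light pairs and $Q_{ij}=0$ on heavy pairs. Its right side is
at most $e^{Cm/D}\le e^{CN}$. Hence, with probability at least $1-e^{-N}$, the light pairs
contribute at most $C\sqrt D$ for all $x,y\in{\cal X}$.

{\it Step 4: heavy pairs.} On heavy pairs $|x_iy_j|\le x_i^2y_j^2N/\sqrt D$, and
$\E T_{ij}\le D/N$. So their contribution through $\E T$ is at most $\sqrt D$. It remains to bound
the sum of $|x_iy_j|T_{ij}$ over heavy pairs.

If $|x_i|\ge\sqrt D|y_j|$ or $|y_j|\ge\sqrt D|x_i|$, then $|x_iy_j|\le(x_i^2+y_j^2)/\sqrt D$.
Since $x$ and $y$ vanish on $B$, these pairs contribute at most $2\sqrt D$. The remaining heavy
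pairs have $x_i^2,y_j^2>1/N$. For $u,v\in\{2,4,8,\dots\}$ put
$$I_u=\{i:\ u/2<\sqrt N|x_i|\le u\},\qquad J_v=\{j:\ v/2<\sqrt N|y_j|\le v\}.$$
Then $\sum_uu^2|I_u|\le4N$ and $\sum_vv^2|J_v|\le4N$. Each remaining pair lies in a set
$I_u\times J_v$ with
\begin{equation}\label{W}
1<w:=uv/\sqrt D<2\min(u,v)^2 .
\end{equation}
For $q=w/64$ this gives $q|J_v|\le N/8$. As $uv\le4N$ is a power of $2$, the number $q$ belongs to
a deterministic set of $O(\log N)$ values. By (\ref{MGF}) and (\ref{UNION}), with probability
$1-O(n^{-3})$,
$$T(I,J)\log(1+q)\le qD|I||J|/N+C(\phi(I)+\phi(J))$$
for all these $q$ and all nonempty $I,J$ with $q|J|\le N/8$. Since $\log(1+q)\ge c\log2w$, the
remaining pairs contribute at most
$$\sum_{u,v}\frac{uv}NT(I_u,J_v)\le\frac{C\sqrt D}N\sum_{u,v}
\Big(\frac{u^2v^2|I_u||J_v|}N+\frac w{\log2w}\big(\phi(I_u)+\phi(J_v)\big)\Big),$$
where the sums run over nonempty $I_u\times J_v$ satisfying (\ref{W}). The first terms in the
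bracket add up to at most $16N$. For fixed $u$, the values of $w$ lie in a geometric progression
of ratio $2$ in $(1,2u^2)$, so $\sum_vw/\log2w\le Cu^2/\log u$. Considering separately
$|I_u|\ge Nu^{-3}$ and $|I_u|<Nu^{-3}$, we find $\phi(I_u)\le C(|I_u|+Nu^{-3})\log u$. The terms
with $\phi(I_u)$ thus add up to at most $C\sum_u(u^2|I_u|+N/u)\le CN$, and likewise for
$\phi(J_v)$.

We have shown that $\|P(T^r-\E T^r)P\|\le C\sqrt{D_r}$, and we take a union bound over the
$O(\log n)$ values of $r$. The sum of these matrices over $r$ is the lower triangular part of
$PWP$, diagonal included. Hence $\|PWP\|\le3C\sum_r\sqrt{D_r}\le C'\sqrt d$. $\Box$

\paragraph{Proof of Lemma \ref{LHUB}}
If $d\ge\log^2n$, then $U=\emptyset$ and $S=0$ on ${\cal G}$. So let $d<\log^2n$.

Take a nonempty $I\subset(L,n]$ with $|I|\le ne^{-2\sqrt d}$. Put $\sigma=|I|/L$ and let $e(I)$ be
the number of transfers inside $I$. For one unit, (\ref{KH}) applies with $\E Z\le\sigma^2$,
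$\beta=2\sigma$ and $q=\sigma^{-1/2}$. Thus $\E(1+q)^{e(I)}\le\exp(2m\sigma^{3/2})\le e^{|I|}$.
Also $\log q\ge\frac14\log(en/|I|)$. By (\ref{UNION}), with probability $1-O(n^{-2})$ we have
$e(I)\le C|I|$ for all such $I$.

Consider a subgraph on $U$ with degrees at most $\Delta'$. By repeatedly removing a vertex of
smallest degree, we can write its adjacency matrix as $X+X^\top$, where $X$ has nonnegative
entries, row sums at most $2C$ and column sums at most $\Delta'$. By the Schur test,
\begin{equation}\label{ARB}
\mbox{every subgraph on $U$ with degrees at most $\Delta'$ has norm at most $C\sqrt{\Delta'}$.}
\end{equation}
Put $x=(\log n)/d$ and $y=C_2(d+\Delta)$. For a large constant $C_2$ we have
$y/d\ge e\alpha\sqrt{e+x}$. For $v>L$ the variable $\nu_v$ is binomial with mean at most
$\alpha d$, so $\PP(\nu_v\ge y)\le(e\alpha d/y)^y\le n^{-C_2}$. With (\ref{ARB}) this proves the
first claim.

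Now let $d=o(\log n)$, put $t=\Delta/2$ and fix $\eta\in(0,1/2)$. Then $t/d\to\infty$,
$t=o(\log n)$ and $t\log(t/d)\sim\log n$. By Stirling's formula, a binomial variable with
$\Theta(n)$ trials and mean $\Theta(d)$ exceeds $at$ with probability $n^{-a+o(1)}$, for each
fixed $a>0$. Call $v$ a {\it hub} if $\deg v\ge\eta\Delta$. Hubs belong to $B$ and have
$\nu_v\ge\eta t$. Let $\Gamma$ be the bipartite graph joining each unit to the vertices of $(L,n]$
that it visits, and let $p=\lceil2/\eta\rceil$. We claim that with probability tending to one:
\begin{enumerate}
\item all degrees are at most $(1+\eta)\Delta$, and $A_{vv}\le1$ for all $v>L$;
\item at least $\log n$ vertices have degree at least $(1-\eta)\Delta$;
\item every ball of radius $4$ in $\Gamma$ contains at most one cycle and at most $p$ hubs.
\end{enumerate}
Claim 1 follows by union bounds, using $\PP(A_{vv}\ge2)\le(m/L^2)^2$.

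For claim 2, couple the sets $V$ and $V'$ of each unit so that $V=V'$ whenever
$V'\ne\emptyset$. With probability tending to one, at least $cm$ units have $V'$ meeting both
$(L,2L]$ and $(3L,4L]$. Given the set of these units, the numbers of their visits to the
vertices $v\in(2L,3L]$ are independent binomials with mean $\Theta(d)$. Each such visit adds $2$
to $\deg v$. Since $L=n^{1-o(1)}$, there are $n^{\eta+o(1)}$ vertices with at least $(1-\eta)t$
such visits, with probability tending to one.

For claim 3, note that by (\ref{VISIT}) a given set $F$ of edges lies in $\Gamma$ with probability
at most $L^{-|F|}$. A ball with two cycles contains a connected subgraph with a bounded number
$s$ of nodes and $s+1$ edges. The expected number of these is $O(n^sL^{-s-1})=o(1)$. A ball with
$p$ hubs contains a tree with $s\le4p+1$ nodes, in which $p$ vertices have at least
$r=\lceil\eta t\rceil-s$ further edges each. The expected number of these configurations is at
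most $Cn^sL^{1-s}(\binom mrL^{-r})^p=n^{1-p\eta+o(1)}=o(1)$.

Assume claims 1--3. Let $R$ be the coordinate projection onto the hubs, and let $A^\circ$ be $A^L$
without its diagonal. An edge between hubs $v\neq w$ gives a path of length $2$ in $\Gamma$. A walk
from $v$ to a hub $w$ along two distinct edges of $A^\circ$ gives a path of length $2$ or $4$ from
$v$ to $w$ in $\Gamma$, or an oriented $4$-cycle if $w=v$, and is determined by it. By claim 3
each hub has $O(p)$ such edges and walks. So $X:=(1-R)A^\circ R$ satisfies
$$X^\top X=R(A^\circ)^2R-(RA^\circ R)^2=R\operatorname{diag}(\deg v)R+O(p^2)$$
in operator norm. The nonzero eigenvalues of $X+X^\top$ are plus and minus the nonzero singular
values of $X$. By claims 1 and 2, the $\lfloor\log n\rfloor$ largest of these singular values have
squares within $\eta\Delta+O(p^2)$ of $\Delta$. Finally, $S-X-X^\top$ is the adjacency matrix of a
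subgraph on $U$ with degrees at most $\eta\Delta$. By (\ref{ARB}) its norm is at most
$C\sqrt{\eta\Delta}$, with $C$ independent of $\eta$. Letting $\eta\to0$ completes the proof.
$\Box$

\paragraph{Completing the proof of Theorem \ref{T1}}
Let $L\ge n^{1/10}$ and $d\to\infty$, and let $P'$ be the coordinate projection onto the complement
of $U$. On ${\cal G}$,
\begin{equation}\label{CUT}
\|\bar A-P\bar AP\|_\HS\le\|\bar A-P'\bar AP'\|_\HS\le mL^{-2}\sqrt{2n|U|}\le1 .
\end{equation}
As $A^L=S+P\bar AP+PWP$, Lemmas \ref{LNOISE} and \ref{LHUB} give, with probability $1-O(n^{-2})$,
\begin{equation}\label{DEC}
\|W\|\le C\sqrt{d+\Delta},\qquad \|A^L-(S+P'\bar AP')\|\le C\sqrt d .
\end{equation}
Here $S$ and $P'\bar AP'$ act on disjoint sets of coordinates.

Assume (i). By Weyl's inequality, (\ref{MU}) and Lemma \ref{LMEAN}, the left side of (\ref{RATE})
is at most $\|W\|/d+C/L+C/d$. So (\ref{RATE}) follows from (\ref{DEC}) when $L\ge n^{1/10}$, and
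from (\ref{CRUDE}) otherwise. Moreover $\epsilon_n^2\Delta\to0$. Indeed, $\Delta\le2\log n$, which
suffices if $\epsilon_n\le(\log n)^{-3/4}$, and otherwise $\Delta\le8\log n/\log\log n$. The
Borel--Cantelli lemma now gives (ii), and (ii) implies (iii).

Assume (iii). Then in probability $\epsilon_n\lambda_k\to\alpha\theta_k$ for every $k$, and
$\epsilon_n\min(\lambda_n,0)\to0$. If (i) fails, one of three cases occurs along a subsequence.

{\it Case 1: $n\epsilon_n\to a<\infty$ and $L$ is constant.} By (\ref{MU}) and (\ref{CRUDE}),
$ah_k^L=\theta_k$ for all $k$. This contradicts $h_k^L\le Ck^{-3}$.

{\it Case 2: $\epsilon_n\to0$ and $\epsilon_n^2\log n/\log\log n\ge c$.} Then $d=o(\log n)$ and
$d=o(\Delta)$. Since $\bar A$ is positive semidefinite, (\ref{DEC}) and Lemma \ref{LHUB} give
$\lambda_n=-(1+o_\PP(1))\sqrt\Delta$. But $\epsilon_n^2\Delta\ge c$, a contradiction.

{\it Case 3: $\epsilon_n\ge c$.} The expected number of loops in $A^L$ is at most $m/L=O(1)$,
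whereas (iii) forces the rank of $A^L$ to tend to infinity in probability. If every edge touches a
vertex with a loop, the rank is at most twice the number of loops. So with probability tending to
one some edge joins two vertices without loops. Then $\lambda_n\le-1$ by interlacing, again a
contradiction. $\Box$

\subsection{Proof of Theorem \ref{T2}}

Part (a) follows from the estimates above. For the necessity of (\ref{KN}) we identify two
effects, both of which push eigenvalues upwards. The first is the discreteness of the vertex set.

\begin{lemma}\label{LWEYL}
If $k\to\infty$ and $L/k\to s\in[0,\infty)$, then
$k^{-1}{\cal N}(H^L;\tau k^{-3})\to\Phi(s,\tau)$ for every $\tau>0$, and hence
$k^3h_k^L\to\tau(s)$. For $s\ge1$ we have $\tau(s)>8/(\pi^2s)$.
\end{lemma}

The second is a second order effect of the noise. On ${\cal G}$ put
$$W':=PWP,\qquad A':=\bar A+W',\qquad
\Sigma:=\frac1{k\sqrt d}\sum_{j\le k}\big(\lambda_j(A')-\mu_j\big),$$
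and put $\Sigma:=0$ off ${\cal G}$.

\begin{lemma}\label{LSHIFT}
Let $d\to\infty$, $k\asymp d^{1/4}$ and $k\le L$, so that $L\ge cn^{1/5}$. Then
$\Sigma\ge-o_\PP(1)$. If moreover $k=o(L)$, then $\PP(\Sigma\ge c)\ge c$ for some $c>0$ and all
large $n$.
\end{lemma}

\paragraph{Proof of Lemma \ref{LWEYL}}
This is the usual bracketing proof of a Weyl law. The link between matrices such as $H$ and
second order difference operators is well known, see e.g.\ \v Stampach (2022). By (\ref{FORM}),
${\cal N}(H^L;\tau k^{-3})$ is the largest dimension of a subspace on which the form
$$\sum_{p>L}\big(k^3b_pz_p^2-\tau(z_p-z_{p-1})^2\big),\qquad z_L=0,$$
is positive definite. Fix $\eta>0$ and an integer $R$, and let $\ell=\lfloor\eta k\rfloor$. Imposing
$z_{L+r\ell}=0$ for $r=1,\dots,R$ changes this dimension by at most $R$. It also splits the form
into a direct sum over $R$ cells and a tail.

The tail corresponds to $H^{L+R\ell}$, and by Lemma \ref{LMEAN} it contributes at most
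$Ck(\tau R\eta)^{-1/2}$. The first cell contributes at most $\eta k$. On the $r$-th cell, $r\geq 2$,
the weight $k^3b_p$ lies, up to $o(1)$, between the values of $2t^{-3}$ at $t=s+r\eta$ and
$t=s+(r-1)\eta$. The form $\sum(z_p-z_{p-1})^2$ on a cell has the eigenvalues
$4\sin^2(\pi j/2\ell)$, $1\le j<\ell$. The number of them below $2/(\tau t^3)$ is
$$\frac{2\ell}\pi\arcsin\min\big(1,(2\tau t^3)^{-1/2}\big)+O(1).$$
We obtain upper and lower Riemann sums for $\Phi(s,\tau)$. Letting $k\to\infty$, then
$R\to\infty$ and then $\eta\to0$ proves the limit.

For $s\ge1$ and $\tau=8/(\pi^2s)$ we have $(2\tau t^3)^{-1/2}<1$ on $[s,\infty)$ and
$\frac2\pi\int_s^\infty(2\tau t^3)^{-1/2}dt=1$. Since $\arcsin y>y$, we get $\Phi(s,\tau)>1$. $\Box$

\paragraph{Proof of Lemma \ref{LSHIFT}}
Let $v_j$ be orthonormal eigenvectors of $\bar A$ for $\mu_j$. Let $\Pi$ and $\Pi'$ be the
projections onto the spans of $\{v_j:j\le k\}$ and $\{v_j:k/2<j\le k\}$. Applying (\ref{VAR}) to
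each block and using Minkowski's inequality, we get for deterministic unit vectors $x,y$
\begin{equation}\label{ISO}
\E\langle x,Wy\rangle^2\le Cm/L^2\le Cd/L .
\end{equation}
Next we check that
\begin{equation}\label{TRUNC}
\E\big[{\bf 1}_{\cal G}\|(W-W')v_j\|^2\big]\le C,\qquad j\le k .
\end{equation}
If $d\ge\log^2n$, then $W=W'$ on ${\cal G}$. Otherwise $k=o(L)$, so $\mu_j\ge1$ by (\ref{MU}) and
Lemma \ref{LMEAN}. The rows of $\bar A$ have Euclidean norm at most $mL^{-3/2}$, and hence
$\|v_j\|_\infty\le\alpha dL^{-1/2}$. Using $\E\nu_i^4\le Cd^4$ and the Cauchy--Schwarz inequality,
$$\E\big[{\bf 1}_{\cal G}\|Sv_j\|^2\big]\le\frac{Cd^2}L\,
\E\Big[{\bf 1}_{\cal G}\sum_{i\in U}\nu_i^2\Big]\le Cd^5e^{-\sqrt d}.$$
As $W-W'=S-(\bar A-P\bar AP)$, this and (\ref{CUT}) give (\ref{TRUNC}).

By (\ref{ISO}) and (\ref{TRUNC}), $\tr(\Pi W')=o_\PP(k\sqrt d)$. Ky Fan's maximum principle gives
$k\sqrt d\,\Sigma\ge\tr(\Pi W')$ on ${\cal G}$, which proves the first claim.

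Now let $k=o(L)$, so that $\mu_j\asymp d/j^2$ for $j\le k$. We improve the trial projection $\Pi$
by a rotation. On ${\cal G}$ put
$$X=(1-\Pi)W'\Pi',\qquad G=X-X^\top,\qquad f(t)=\tr\big(A'e^{tG}\Pi e^{-tG}\big).$$
Then $[G,\Pi]=X+X^\top$, so $f'(0)=2\|X\|_\HS^2$ and
$f''(t)=\tr(A'e^{tG}[G,X+X^\top]e^{-tG})$. The matrix multiplying $A'$ here has trace norm at most
$4\|X\|^2_\HS$. It is supported on the orthogonal complement of $\{v_j:j\le k/2\}$, and the
compression of $A'$ to that space has norm at most $C\sqrt d$. Thus
$|f''|\le C\sqrt d\|X\|_\HS^2$. Taking $t$ to be a small multiple of $d^{-1/2}$ in Ky Fan's
principle, we get
\begin{equation}\label{GAIN}
\Sigma\ge\frac{c\|X\|_\HS^2}{kd}-o_\PP(1).
\end{equation}

To bound $X$ from below, fix a large integer $R$. Let $P_1$ be the coordinate projection onto
$(L,RL]$, and let $P_2=1-P_1$. Since $\bar A$ is positive semidefinite,
$\bar A\le2(P_1\bar AP_1+P_2\bar AP_2)$. Consider the vectors in the range of $\Pi'$ that are
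orthogonal to the top $\lfloor k/8\rfloor$ eigenvectors of each of these two matrices. They form a
space of dimension at least $k/4$. By interlacing, (\ref{MU}) and Lemma \ref{LMEAN}, a unit vector
$x$ in it satisfies
$$cdk^{-2}\le\mu_k\le\langle x,\bar Ax\rangle\le Cdk^{-2}\big(\|P_1x\|^2+1/R\big),$$
with $c,C$ independent of $R$. For $R$ large this gives $\tr(\Pi'P_1)\ge ck$.

Let $x$ be a deterministic vector vanishing on $[L]$, and let $RL<i\le2RL$. By the
Cauchy--Schwarz inequality, $x_{\xi_{i,1}}$ has variance at least $Li^{-2}\sum_{j\le i}x_j^2$.
Conditioning in (\ref{LIST}) on the initial positions and on the lists of the vertices larger than
$i$, we obtain
$$\operatorname{Var}\big((A^Lx)_i\big)\ge\E\nu_i\cdot Li^{-2}\|P_1x\|^2 .$$
As $\E\nu_i\ge m/(i+1)$, summation over $i$ gives $\E\|Wx\|^2\ge cd\|P_1x\|^2$. Therefore
$\E\|W\Pi'\|_\HS^2\ge ckd$. Since $\|W\|\le4m$, the complement of ${\cal G}$ contributes only $O(k)$
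to this expectation. Now $X=W\Pi'-\Pi W\Pi'-(1-\Pi)(W-W')\Pi'$. By (\ref{ISO}) and (\ref{TRUNC}),
the last two terms have mean squared Hilbert--Schmidt norms $O(k^2d/L)$ and $O(k)$ on ${\cal G}$,
and both are $o(kd)$. Hence $\E[{\bf 1}_{\cal G}\|X\|_\HS^2]\ge ckd$. On ${\cal G}$ we also have
$\|X\|_\HS^2\le Ckd$. So $\|X\|_\HS^2\ge c'kd$ with probability at least $c'$, and (\ref{GAIN})
completes the proof. $\Box$

\paragraph{Completing the proof of Theorem \ref{T2}}
(a) By (\ref{MU}), Lemma \ref{LMEAN} and (\ref{KN}), we have $\mu_k\sim\alpha d\theta_k$ and
$\sqrt d=o(\mu_k)$ uniformly in $k\le k_n$. Passing to subsequences, it suffices to treat three
cases. If $L<n^{1/10}$, then $\mu_k\ge cn^{7/10}$ and we use (\ref{CRUDE}). If $L\ge n^{1/10}$ and
$\log n=O(d)$, then $\Delta=O(d)$ and we use the first bound in (\ref{DEC}). In both cases
$\|W\|$ and $\sqrt\Delta$ are negligible compared with $\mu_k$. Finally, let $d=o(\log n)$. By
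(\ref{CUT}) and the second bound in (\ref{DEC}),
$$\max(\mu_k,\lambda_k(S))-C\sqrt d\le\lambda_k\le\max(\mu_k,\lambda_1(S))+C\sqrt d .$$
Lemma \ref{LHUB} applies because $k_n\le\log n$, and (a) follows.

(b) In view of (a), we only need to show that (\ref{BES}) implies (\ref{KN}). Suppose it does not.
Along a subsequence, $k:=\lfloor c_0\min(L,d^{1/4})\rfloor\le k_n$ for some $c_0\in(0,1]$, and
$L/d^{1/4}\to\ell\in[0,\infty]$. By (\ref{MU}) and Lemma \ref{LWEYL}, uniformly for $j\le k$ with
$L/j$ bounded,
\begin{equation}\label{GAP}
\mu_j-\alpha d\theta_j=\frac{\alpha n}{j^3}\Big(\tau(L/j)-\frac{8j}{\pi^2L}+o(1)\Big),
\end{equation}
and the bracket is positive and bounded away from zero.

If $\ell=0$, then $\|W\|=o_\PP(d/k^2)$ by (\ref{CRUDE}) or (\ref{DEC}), as in part (a). So
(\ref{GAP}) with $j=k$ contradicts (\ref{BES}).

If $\ell>0$, then $k\asymp d^{1/4}$. Fix $\eta\in(0,1/2)$. For $j\le\eta k$ we use
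$\lambda_j(A')-\mu_j\le C\sqrt d$. For $\eta k<j\le k$, interlacing, (\ref{CUT}) and (\ref{BES})
give $\lambda_j(A')\le\max(\lambda_j,0)+1=\alpha d\theta_j+o_\PP(\sqrt d)$, uniformly in $j$. Hence
$$\Sigma\le C\eta+o_\PP(1)-\frac1{k\sqrt d}\sum_{\eta k<j\le k}(\mu_j-\alpha d\theta_j).$$
If $\ell=\infty$, the last term is $o(1)$ by (\ref{MU}) and Lemma \ref{LMEAN}. For small $\eta$
this contradicts the second claim of Lemma \ref{LSHIFT}. If $\ell<\infty$, then by (\ref{GAP}) all
summands are positive, and those with $j>k/2$ are at least $c\sqrt d$ with $c$ independent of
$\eta$. For small $\eta$ this contradicts the first claim of Lemma \ref{LSHIFT}. $\Box$

\subsection{Proof of Theorem \ref{T3}}

Part (a) will follow from Lemma \ref{LWEYL}. In part (b) the noise dominates, and we need its
spectrum on a window of vertices of rank comparable to $k$. Put $\sigma=\sqrt{m/k}$, and let
$W[L',L'']$ be the principal submatrix of $A-\E A$ on $(L',L'']$.

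\begin{lemma}\label{LBULK}
Let $k\to\infty$, $k=o(n)$, $L'/k\to a$ and $L''/k\to b$, where $0<a<b<\infty$. Then
$k^{-1}\sum_j\delta_{\lambda_j(W[L',L''])/\sigma}$ converges weakly in probability to a symmetric
measure $\rho_{a,b}$ depending only on $a$ and $b$. For each $x>0$, the tail
$F_{a,b}(x):=\rho_{a,b}((x,\infty))$ increases to $x^{-2}$ as $a\downarrow0$ and $b\uparrow\infty$.
\end{lemma}

\paragraph{Proof of Lemma \ref{LBULK}}
In (\ref{LIST}) replace $\nu_i$ by a Poisson variable $\tilde\nu_i$ with the same mean, independent
of everything else. The resulting symmetric matrix $\tilde A$ has independent Poisson entries on
and below the diagonal, and $\E\tilde A=\E A$. Given $\nu_i$ and $\tilde\nu_i$, the variable
$|A_{ij}-\tilde A_{ij}|$ is binomial with parameters $|\nu_i-\tilde\nu_i|$ and $1/i$, for $j\le i$.
As $\E(\nu_i-\tilde\nu_i)^2\le2m/i$,
$$\sum_{L'<i\le L''}\sum_{j\le i}\E(A_{ij}-\tilde A_{ij})^2\le
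\sum_{L'<i\le L''}\Big(\sqrt{\frac{2m}i}+\frac{2m}{i^2}\Big)=o(m)=o(k\sigma^2).$$
By the Hoffman--Wielandt inequality we may therefore replace $A$ by $\tilde A$.

We use Theorem 3.2 in Zhu (2020), in the following special case. Let a symmetric $M\times M$
matrix have independent centred entries $g_{ij}$, $j\le i$, whose variance profile converges
uniformly to a bounded function $w$ on $[0,1]^2$. Assume the Lindeberg condition
$M^{-2}\sum\E[g_{ij}^2;|g_{ij}|\ge\eta\sqrt M]\to0$ for all $\eta>0$. Then the empirical spectral
distribution of $g/\sqrt M$ converges to a law whose odd moments vanish and whose $2p$-th moment is
$\sum_{\cal T}\int_{[0,1]^{p+1}}\prod_{uv\in{\cal T}}w(t_u,t_v)\,dt$. Here ${\cal T}$ runs over rooted
planar trees with $p$ edges.

We take $g_{ij}=k(\tilde A_{ij}-\E A_{ij})/\sqrt m$ for $i,j\in(L',L'']$. Their fourth moments are
$O(1+k^2/m)=o(k)$, which gives the Lindeberg condition. After rescaling, the limit $\rho_{a,b}$ has
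mass $b-a$ and moments
\begin{equation}\label{MOM}
\int x^{2p}\rho_{a,b}(dx)=\sum_{\cal T}\int_{[a,b]^{p+1}}\prod_{uv\in{\cal T}}(t_u\vee t_v)^{-2}\,dt .
\end{equation}
There are at most $4^p$ trees, and $\int_a^b(s\vee t)^{-2}ds\le2/a$. So $\rho_{a,b}$ is symmetric and
supported in $[-\sqrt{8/a},\sqrt{8/a}]$. The homogeneity of (\ref{MOM}) gives
\begin{equation}\label{SCALE}
x^2F_{a,b}(x)=F_{ax^2,bx^2}(1).
\end{equation}
By interlacing, $F_{a,b}(x)$ increases with the interval $[a,b]$. This holds first at continuity
points, and then everywhere by right continuity. So by (\ref{SCALE}) it increases to
$\gamma x^{-2}$, where $\gamma:=\sup_{a,b}F_{a,b}(1)\in[0,\infty]$.

We identify $\gamma$ from the second moment. By (\ref{MOM}) with $p=1$ and (\ref{SCALE}), for $R>1$,
$$2\log R-2+\frac2R=\int x^2\rho_{1,R}(dx)=4\int_0^{\sqrt8}F_{x^2,Rx^2}(1)\frac{dx}x .$$
Since $F_{x^2,Rx^2}(1)\le\min(Rx^2,\gamma)$, the right side is at most $2+2\gamma\log(8R)$. Letting
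$R\to\infty$ gives $\gamma\ge1$. Conversely, fix $a<1<b$ and restrict the integral to
$\sqrt{b/R}\le x\le\sqrt a$. The right side is then at least $2F_{a,b}(1)\log(Ra/b)$, and letting
$R\to\infty$ gives $F_{a,b}(1)\le1$. Hence $\gamma=1$. $\Box$

\paragraph{Completing the proof of Theorem \ref{T3}}
(a) Fix $\eta>0$ and put $L'=L+\lceil\eta k\rceil$. If $L'\ge n^{1/10}$, then (\ref{DEC}) gives
$\|W^{L'}\|=O_\PP(\sqrt{n/k})=o_\PP(n/k^3)$. If $L'<n^{1/10}$, then $\|W^{L'}\|=o_\PP(n/k^3)$ by
(\ref{CRUDE}). By Weyl's inequality, (\ref{MU}) and Lemma \ref{LWEYL},
$$k^{-1}{\cal N}(A^{L'};\tau\alpha n/k^3)\to\Phi(s+\eta,\tau)\quad\mbox{in probability.}$$
By interlacing, the corresponding count for $A^L$ differs from this one by at most
$\lceil\eta k\rceil$. Letting $\eta\to0$, we find that $k^{-1}{\cal N}(A^L;\tau\alpha n/k^3)$ tends to
$\Phi(s,\tau)$ in probability. As $\Phi$ is strictly decreasing in $\tau$, this proves (a).

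(b) Fix $a\in(0,1)$ and an integer $r_0\ge1$. Put $L'=\lfloor ak\rfloor$, $L''=2^{r_0}L'$ and
$b=2^{r_0}a$. For large $n$ we have $L\le L'$. Padding $W[L',L'']$ with zeros, write
$$A^L-W[L',L'']=(A^L-A^{L'})+\bar A^{L'}+\big(W^{L'}-W[L',L'']\big).$$
The first term has rank at most $2ak$. By (\ref{MU}) and Lemma \ref{LMEAN}, the second is the sum of
a matrix of rank at most $ak$ and a matrix of norm $O(n/k^3)=o(\sigma)$. The lower triangular part
of the third term is the sum of the centred blocks $T^r$, $r>r_0$, for the cut-off $L'$. Apply
Lemma \ref{LNOISE} with this cut-off, so that $d=n/L'$. With probability tending to one, the third
term is the sum of a matrix of rank at most $2|B|\le2L'de^{-2\sqrt d}=o(k)$ and a matrix of norm at
most $Ca^{-1/2}2^{-r_0/4}\sigma$.

Let $0<\eta<x$. If $r_0$ is large enough in terms of $a$ and $\eta$, then with probability tending
to one
$${\cal N}\big(W[L',L''];(x+\eta)\sigma\big)-4ak\le{\cal N}(A^L;x\sigma)\le
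{\cal N}\big(W[L',L''];(x-\eta)\sigma\big)+4ak .$$
Apply Lemma \ref{LBULK}, and let $r_0\to\infty$, $a\to0$ and $\eta\to0$ in this order. We obtain
$k^{-1}{\cal N}(A^L;x\sigma)\to x^{-2}$ in probability for every $x>0$. Hence $\lambda_k/\sigma\to1$ in
probability. As $\rho_{a,b}$ is symmetric, the same argument applies to $-A^L$. $\Box$

\paragraph{References}
\begin{description}
\item {\sc Benaych-Georges, F., Bordenave, C., Knowles, A.} (2019) Largest eigenvalues of sparse
inhomogeneous Erd\H os--R\'enyi graphs, {\it Ann. Probab.} {\bf 47}; arXiv:1704.02953.
\item {\sc Cook, N., Goldstein, L., Johnson, T.} (2018) Size biased couplings and the spectral gap
for random regular graphs, {\it Ann. Probab.} {\bf 46}.
\item {\sc Feige, U., Ofek, E.} (2005) Spectral techniques applied to sparse random graphs,
{\it Random Structures Algorithms} {\bf 27}.
\item {\sc Friedman, J., Kahn, J., Szemer\'edi, E.} (1989) On the second eigenvalue in random regular
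graphs, {\it Proc. 21st ACM Symposium on Theory of Computing}.
\item {\sc Krivelevich, M., Sudakov, B.} (2003) The largest eigenvalue of sparse random graphs,
{\it Combin. Probab. Comput.} {\bf 12}; arXiv:math/0106066.
\item {\sc Piekniewski, F.} (2009) Spectra of the spike flow graphs of recurrent neural networks,
{\it Proc. ICANN 2009}, Springer.
\item {\sc Piekniewski, F., Schreiber, T.} (2008) Spontaneous scale-free structure of spike flow
graphs in recurrent neural networks, {\it Neural Networks} {\bf 21}, 1530--1536.
\item {\sc Piersa, J., Schreiber, T.} (2012) Spectra of the spike-flow graphs in geometrically
embedded neural networks, {\it Proc. ICAISC 2012}, Springer.
\item {\sc Sanders, J., Senen-Cerda, A.} (2023) Spectral norm bounds for block Markov chain random
matrices, {\it Stochastic Process. Appl.}; arXiv:2111.06201.
\item {\sc Schreiber, T.} (2008) Spectra of winner-take-all stochastic neural networks,
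arXiv:0810.3193.
\item {\sc \v Stampach, F.} (2022) Asymptotic spectral properties of the Hilbert $L$-matrix,
{\it SIAM J. Matrix Anal. Appl.}; arXiv:2202.04116.
\item {\sc Zhu, Y.} (2020) A graphon approach to limiting spectral distributions of Wigner-type
matrices, {\it Random Structures Algorithms} {\bf 56}; arXiv:1806.11246.
\end{description}

\end{document}
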